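# A short proof of the subquadratic bound for multicut and multiflow in rooted trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Tamir (Top 16:114–125, 2008) proved that a maximum integral multiflow and a minimum multicut in a rooted tree can be found in $O(K+n+\min(K,n)\log n)$ time. Here $n$ is the number of nodes, and each of the $K$ commodities runs from a node to one of its descendants. His proof uses the theory of totally balanced matrices, a lexical sorting of the paths, and dynamic trees. We give a short, self-contained proof that needs none of these. We start with too much flow and trim it from the leaves upward, always reducing a path whose source is nearest to the root. One number recorded at each node lets a single downward pass produce a cut of the same value. Apart from arrays and lists, the only data structure is a mergeable heap. The same argument gives the $O(n+K\log n)$ bound for flows with upper bounds, and the $O(n+K)$ bound when the tree is a path.

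**Keywords** Integral multiflow · Multicut · Rooted trees · Greedy algorithms · Mergeable heaps

**Mathematics Subject Classification** 90C27 · 90C10

## 1 Introduction

Consider a tree $T=(V,E)$ on $n\ge 2$ nodes, directed away from a root $r$, with a positive integer capacity $u_e$ on each edge $e$. We are given $K$ distinct pairs $(s_k,t_k)$, where the source $s_k$ is a proper ancestor of the sink $t_k$. Write $p_k$ for the edge set of the path from $s_k$ to $t_k$. The *integral multiflow problem* is

$$\max\Big\{\sum_{k=1}^K f_k \;:\; \sum_{k:\,e\in p_k} f_k\le u_e\ \ (e\in E),\quad f_k\in\mathbb Z_{\ge0}\ \ (k=1,\dots,K)\Big\}. \tag{1}$$

A *multicut* is a set of edges that meets every $p_k$. With $u(C)=\sum_{e\in C}u_e$, the *multicut problem* is

$$\min\{u(C)\;:\; C\subseteq E,\quad C\cap p_k\ne\emptyset\ \ (k=1,\dots,K)\}. \tag{2}$$

If the paths may be arbitrary paths of an undirected tree, both problems are NP-hard (see Garg et al. 1997). For rooted trees, Costa et al. (2003) solved them in $O(\min(Kn,n^2))$ time. Tamir (2008) observed that their method is an instance of Kolen's greedy algorithm for totally balanced matrices (Kolen 1982; Hoffman et al. 1985), and reduced the time to $O(K+n+\min(K,n)\log n)$.

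Tamir's proof has several components. It brings the edge-path incidence matrix into greedy form, using structures for lowest common ancestors and level ancestors. It then runs the greedy algorithm on the dynamic trees of Sleator and Tarjan (1983), and extracts the cut by contractions in an auxiliary tree. Optimality is inherited from the general theory of greedy matrices. The linear bound for multicuts on a path comes from a separate algorithm of Hassin and Tamir (1991). We know of no other proof of the bound for trees.

In this note we prove the same bounds for (1), for (2), and for the version of (1) with upper bounds. The simplification comes from lowering the flow edge by edge instead of raising it path by path. Raising the flow on a path requires finding its bottleneck and updating all its residual capacities, which is the purpose of the dynamic trees. Lowering the flow at an edge requires only the load of that edge and the path through it that starts highest. No matrix is reordered, ties may be broken arbitrarily, and one short lemma proves both the flow and the cut optimal.

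Several ingredients have earlier sources. Discarding the request that reaches farthest is a known rule for scheduling intervals (Faigle and Nawijn 1995). For related algorithms on a line, see Carlisle and Lloyd (1995) and Adamy et al. (2007). Merging heaps up a tree is a standard technique (Galil 1980). Our downward pass is a form of the reverse deletion used by Kolen (1982) and Garg et al. (1997). Lemma 4.1 is a variant of Tamir's reduction to one path per sink. Our contribution is to combine these ideas through a threshold at each node, which gives the direct proof in Lemma 3.1.

Section 2 collects notation and elementary facts. Section 3 presents the algorithm and solves the multiflow problem with upper bounds. Section 4 deduces the main theorem, and Sect. 5 discusses related problems. As usual, arithmetic operations and comparisons take unit time.

## 2 Paths, cuts and heaps

Let $d(v)$ be the depth of node $v$, with $d(r)=0$. For $v\ne r$, let $e_v$ be the edge entering $v$. "Above" means nearer to the root, and the subtree of $v$ includes $v$. The *level* of $p_k$ is $h_k=d(s_k)$. Since $p_k$ is directed,

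$$e_v\in p_k \iff t_k \text{ is in the subtree of } v \text{ and } h_k<d(v). \tag{3}$$

The *load* of an edge $e$ under a flow $f$ is $L(e)=\sum_{k:\,e\in p_k}f_k$. If $f$ is feasible for (1), then for every $C\subseteq E$,

$$\sum_k |p_k\cap C|\,f_k=\sum_{e\in C}L(e)\le u(C). \tag{4}$$

In particular, the value of a multiflow never exceeds the capacity of a multicut.

We use the leftist heaps of Crane (1972). The proof of their basic property is included for completeness.

**Lemma 2.1** *Disjoint sets of at most $m$ keyed items can be stored so that an item of minimum key is read in $O(1)$ time, while inserting an item, deleting that minimum item, or merging two sets takes $O(\log(m+1))$ time. Merging with an empty set takes $O(1)$ time.*

*Proof* Store each set in a binary tree in which no child has a smaller key than its parent. The *rank* of a tree is the number of nodes on its rightmost path. Each node stores the rank of its subtree, and we require its left subtree to have rank at least that of its right subtree. By induction, a tree of rank $\rho$ has at least $2^\rho-1$ nodes.

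To merge two nonempty trees, take a root of smaller key and recursively merge its right subtree with the other tree. Then swap its two subtrees if necessary and update its rank. Each recursive call lowers the sum of the two ranks by one, which gives the time bound. To insert, merge with a one-node tree. To delete the minimum, merge the two subtrees of the root. □

## 3 The bounded multiflow problem on a rooted tree

The *bounded multiflow problem* is (1) with additional constraints $f_k\le b_k$, where the $b_k$ are given nonnegative integers. By (4), every feasible flow $f$ and every $C\subseteq E$ satisfy

$$\sum_k f_k\;\le\; u(C)+\sum_{k:\,p_k\cap C=\emptyset} b_k. \tag{5}$$

The following algorithm finds a pair $f,C$ that attains equality. Loads always refer to the current flow.

**The Trimming Algorithm:**

*Step 1.* Set $f_k=b_k$ for every $k$, and $\lambda(v)=-1$ for every node $v$.

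*Step 2.* Treat the nodes $v\ne r$ one at a time, children before parents. To treat $v$, repeat the following while $L(e_v)>u_{e_v}$:

> Among the paths through $e_v$ with positive flow, choose a path $p_k$ of smallest level. Decrease $f_k$ by $\min\{f_k,\;L(e_v)-u_{e_v}\}$, and set $\lambda(v)=h_k$.

*Step 3.* Set $C=\emptyset$ and $c(r)=0$. Visit the nodes $v\ne r$, parents before children. Let $w$ be the parent of $v$. If $\lambda(v)\ge c(w)$, add $e_v$ to $C$ and set $c(v)=d(v)$. Otherwise set $c(v)=c(w)$.

Informally, Step 3 takes an edge when some path was trimmed there and the last such path has not yet been cut.

Each repetition in Step 2 either makes a flow zero or finishes the treatment of a node. Hence there are at most $K+n$ repetitions. Flows never increase, so the final flow is feasible. It is also integral.

**Lemma 3.1** *The final flow $f$ and the set $C$ satisfy (5) with equality. Moreover, $f_k=b_k$ whenever $p_k\cap C=\emptyset$.*

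*Proof* Let $v$ be a node with parent $w$, and let $p_k$ contain $e_v$. The number $c(w)$ is the largest depth reached by an edge of $C$ above $e_v$, or $0$ if there is no such edge. By (3),

$$p_k \text{ contains an edge of } C \text{ above } e_v\iff h_k<c(w).$$

While $v$ is treated, the set of paths available for choice only shrinks. Thus the chosen levels are nondecreasing, and every path through $e_v$ that is left with positive flow has level at least $\lambda(v)$. This gives two facts.

(a) *If $f_k$ is decreased at $v$, then $p_k$ contains an edge of $C$ at or above $e_v$.* Indeed, either $e_v\in C$, or $h_k\le\lambda(v)<c(w)$.

(b) *If $e_v\in C$ and $f_k>0$ just after $v$ is treated, then $p_k$ contains no edge of $C$ above $e_v$.* Indeed, $h_k\ge\lambda(v)\ge c(w)$.

By (a), a path that misses $C$ is never trimmed, so it has $f_k=b_k$. By (b), a path with positive final flow contains at most one edge of $C$.

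Now let $e_v\in C$. Then $\lambda(v)\ge0$, so some flow was decreased at $v$, and the treatment of $v$ ended with $L(e_v)=u_{e_v}$. Suppose that a path through $e_v$ is trimmed later. This happens at an edge above $e_v$, so by (a) the path contains an edge of $C$ above $e_v$. But its flow was positive just after $v$ was treated, contradicting (b). Hence every edge of $C$ is saturated by the final flow, and

$$u(C)=\sum_k|p_k\cap C|\,f_k=\sum_{k:\,p_k\cap C\neq\emptyset}f_k=\sum_k f_k-\sum_{k:\,p_k\cap C=\emptyset}b_k. \qquad\square$$

**Theorem 3.1** *The Trimming Algorithm solves the bounded multiflow problem on a rooted tree in $O(n+K\log n)$ time.*

*Proof* Optimality follows from (5) and Lemma 3.1. Computing the depths, listing the paths by source and by sink, and performing Steps 1 and 3 take $O(n+K)$ time. It remains to implement Step 2.

On reaching $v$, compute

$$L(e_v)=\sum_{x\text{ child of }v}L(e_x)+\sum_{k:\,t_k=v}b_k-\sum_{k:\,s_k=v}f_k,$$

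and update this number after each decrease at $v$. The stored loads $L(e_x)$ are still current: a path through $e_x$ can be trimmed after $x$ only at $v$ or above. These computations take $O(n+K)$ time in total.

While treating $v$, keep a heap $H(v)$, keyed by level, of the paths that have positive flow and whose sinks lie in the subtree of $v$. To form it, merge the heaps of the children of $v$ and insert the paths with $t_k=v$ and $b_k>0$. By (3), the members that pass through $e_v$ are exactly those of level less than $d(v)$. If $e_v$ is overloaded, such a member exists. The minimum item of $H(v)$ is therefore a valid choice in Step 2. Delete it if its flow becomes zero. Paths whose sources have already been reached can simply stay in the heap.

There are at most $K$ insertions and $K$ deletions. There are also at most $K$ merges of two nonempty heaps of children, since each lowers the number of nonempty heaps and only an insertion can raise it. The remaining work takes constant time per node, path and repetition. As $K\le n^2$, Lemma 2.1 gives the bound. □

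## 4 The multicut and multiflow problems on a rooted tree

When there are no upper bounds, a path that contains another path can be discarded. One downward pass does this.

**Lemma 4.1** *In $O(n+K)$ time one can select some of the given paths so that:*

(i) *every given path contains a selected path;*

(ii) *the selected paths have distinct sinks, and $h_j<h_k$ whenever $p_j,p_k$ are selected and $t_j$ is above $t_k$ on a path from the root.*

*Proof* Let $\mu(v)$ be the largest level of a path whose sink is $v$ or an ancestor of $v$, and let $\mu(v)=-1$ if there is none. Compute these values from the root downward. At each node $v$ where $\mu$ is larger than at the parent, select one path with sink $v$ and level $\mu(v)$. Since $\mu$ is nondecreasing downward, (ii) holds.

Given $p_k$, let $v$ be the first node on the path from $r$ to $t_k$ with $\mu(v)\ge h_k$. It exists and differs from $r$, since $\mu(r)=-1<h_k\le\mu(t_k)$. A path was selected at $v$. It lies between $r$ and $t_k$ and has level at least $h_k$, so it is contained in $p_k$. □

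We can now prove the main theorem.

**Theorem 4.1** (Tamir 2008) *On a rooted tree, the integral multiflow problem (1) and the multicut problem (2) can both be solved in $O(K+n+\min(K,n)\log n)$ time. If the tree is a rooted path, $O(n+K)$ time suffices.*

*Proof* Apply Lemma 4.1. By (ii), at most $\min(K,n)$ paths are selected. Run the Trimming Algorithm on them with $b_k=1+\max_e u_e$, and give zero flow to all other paths. By Theorem 3.1, the total time is $O(K+n+\min(K,n)\log n)$.

The resulting flow is feasible, so $f_k<b_k$ for every selected path. By Lemma 3.1, $C$ meets all selected paths and $u(C)=\sum_k f_k$. By (i), $C$ is a multicut for all the given paths. Inequality (4) now shows that both $f$ and $C$ are optimal.

If $T$ is a path, no treated node has two children, so heaps of children are never combined. By (ii), each inserted path has a smaller level than all paths already in the heap. A stack can therefore serve as the heap, and every operation takes constant time. □

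## 5 Related problems

The remarks in this section are not needed for Theorem 4.1.

### 5.1 Multicut with penalties

Suppose that $p_k$ may be left uncut at a penalty $b_k$. The cost of a set $C$ is then the right-hand side of (5). By Lemma 3.1 and Theorem 3.1, the Trimming Algorithm minimizes this cost on a rooted tree in $O(n+K\log n)$ time. Kolen's algorithm solves the corresponding problem for general totally balanced matrices; see Mestre (2008) for an account.

### 5.2 Integer keys

Tamir (2008, Sect. 5.3) asks whether $O(n+K\log n)$ is best possible for the bounded multiflow problem. On the word RAM it is not.

Mendelson et al. (2006) give deterministic mergeable heaps for one-word integer keys that perform any sequence of $m$ operations in $O(m\log\log m)$ time. Our keys are integers smaller than $n$. If we look up the minimum of a heap only after the heap has changed, the proof of Theorem 3.1 uses $O(K)$ heap operations. In this model, with unit-time arithmetic on flows and capacities, the bounded problem thus takes $O(n+K\log\log n)$ time. Problems (1) and (2) take $O(K+n+\min(K,n)\log\log n)$ time.

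### 5.3 Open problems

All the work of the algorithm outside the heaps is linear. We do not know whether (1) and (2) can be solved in $O(n+K)$ time on every rooted tree. The keys and the pattern of merges are known in advance, which may help. The difficulty is that the number of deletions at each node depends on the capacities and on the earlier trimming.

## References

Adamy U, Ambühl C, Anand RS, Erlebach T (2007) Call control in rings. Algorithmica 47:217–238

Carlisle MC, Lloyd EL (1995) On the k-coloring of intervals. Discrete Appl Math 59:225–235

Costa M-C, Létocart L, Roupin F (2003) A greedy algorithm for multicut and integral multiflow in rooted trees. Oper Res Lett 31:21–27. Erratum: Oper Res Lett 34:477 (2006)

Crane CA (1972) Linear lists and priority queues as balanced binary trees. PhD thesis, Stanford University

Faigle U, Nawijn WM (1995) Note on scheduling intervals on-line. Discrete Appl Math 58:13–17

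Galil Z (1980) Applications of efficient mergeable heaps for optimization problems on trees. Acta Inform 13:53–58

Garg N, Vazirani VV, Yannakakis M (1997) Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica 18:3–20

Hassin R, Tamir A (1991) Improved complexity bounds for location problems on the real line. Oper Res Lett 10:395–402

Hoffman AJ, Kolen A, Sakarovitch M (1985) Totally-balanced and greedy matrices. SIAM J Algebraic Discrete Methods 6:721–730

Kolen A (1982) Location problems on trees and in the rectilinear plane. PhD dissertation, Mathematisch Centrum, Amsterdam

Mendelson R, Tarjan RE, Thorup M, Zwick U (2006) Melding priority queues. ACM Trans Algorithms 2:535–556

Mestre J (2008) Lagrangian relaxation and partial cover. In: Proceedings of STACS 2008. arXiv:0712.3936

Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. J Comput Syst Sci 26:362–391

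Tamir A (2008) Improved algorithms for the multicut and multiflow problems in rooted trees. Top 16:114–125
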